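# Learning From Noisy Labels At Local Minima Of The Trace-Regularized Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are often trained on labels from several unreliable annotators. Tanno et al. proposed to learn the annotators' confusion matrices together with the classifier while penalizing their trace. They proved recovery when the noisy labels are fitted exactly, the trace is globally minimal, and the true and estimated mean matrices are both diagonally dominant. Later guarantees for joint training allow more general data, but still concern global minimizers of a non-convex problem. We show that local minimality is enough. Suppose that each image has one true label and that the class of classifiers is convex. For every positive regularization weight, any local minimizer with positive confusion matrices contains the true classifier, up to the names of the classes, and an explicit correction returns the true matrices. Diagonal dominance is a conclusion of this theorem, and no rank condition is needed. The result withstands sampling error, inexact optimization and a small dependence of the noise on every image. With one label for each of $N$ images, the classification error is $O(\log N/N)$. To the same order, the corrected matrices agree with those computed from ground truth labels.

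## 1. Introduction

When labels come from annotators of unequal skill, it is natural to describe each annotator by a confusion matrix (CM) [1] and to learn these matrices along with the classifier. Many combinations of CMs and classifiers explain the same noisy labels, so a further criterion is needed. Tanno et al. [2], extending an argument of Sukhbaatar et al. [3], choose the CMs of least trace. Their theorem says that the true CMs uniquely minimize the mean trace among exact fits whose mean is diagonally dominant, provided that the true mean is also diagonally dominant.

This theorem does not describe the outcome of training. Training uses a fixed positive weight on the trace, which prevents an exact fit. It does not enforce dominance, and it searches only locally. In fact, without the dominance constraint, the global minimizer of the training loss can be wrong (Sec. 3).

Later theory has taken two directions. The first concerns *ambiguous images*. Li et al. [4] and Ibrahim et al. [5] replace the trace by a volume and prove identification when the class posteriors are sufficiently scattered. Finite-sample bounds are also given in [5], assuming near-anchor images and a near-specialist annotator for each class. The second direction concerns *image-dependent noise*. Zhang et al. [6] prove a per-image trace theorem, still with an exact fit and dominant estimates, and Nguyen et al. [7] allow occasional image-dependent outliers. All of these guarantees are for global optimizers.

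In this paper we prove recovery at local minimizers. To our knowledge, these are the first such guarantees for the joint training of CMs and a classifier.

1. **Exact fit (Theorem 1).** The true CMs in the theorem of [2] are the only local minimizer, even when the estimates range over all real matrices with unit column sums. Given anchor images, the argument extends to ambiguous images and to the volume criteria of [4, 5].
2. **The training loss (Theorem 2).** For every weight $\lambda>0$ we determine all local minimizers with positive CMs. There is at most one, and it gives the truth exactly. Neither dominance hypothesis of [2] is assumed.
3. **Finite samples (Theorem 3).** Approximate local minimizers of the empirical loss attain a fast classification rate, with constants polynomial in the problem parameters. The noise may deviate slightly from its class average on every image, at no cost in the rate. It may deviate arbitrarily on a small set of images, at a cost proportional to the probability of that set.

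**Other Related Works.** A single CM can also be estimated separately from the classifier, using anchor images [8]. Recently, de Juan et al. [9] gave tractable estimators that attain the parametric rate up to a bias term, assuming diagonal dominance and image-independent noise. These methods do not address joint training. With known binary noise rates, local uniqueness of stationary points for logistic regression is shown in [10]. The absence of spurious local minima is familiar from unconstrained low-rank problems [11], whereas minimum-volume problems are known to have such minima [12].

Our proofs use three earlier ideas. The linearity of a determinant in each row or column underlies the algorithm of [13]. Shallow minima of an empirical loss are set aside in [14]. The step from a margin to a fast rate is standard for global empirical minimizers [15].

## 2. Methods

A matrix is *stochastic* if its columns are probability vectors. We write $e_j$ for the basis vectors of $\mathbb R^L$, $\mathbf 1$ for the all-ones vector, and $H=I-\mathbf 1\mathbf 1^\top/L$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_\infty$ is the largest absolute entry. As in [2], a matrix $M$ is (diagonally) *dominant* if
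$$\operatorname{gap}(M):=\min_{i\ne j}(M_{ii}-M_{ij})>0 .$$

### 2.1 Noisy Observation Model

As in [2], each image $x$ has one true label $y=y(x)\in\{1,\dots,L\}$, where $L\ge2$. The class probabilities $\pi_j$ are positive. Annotator $r\in\{1,\dots,R\}$ draws a label from a distribution $p^{(r)}(x)$ and has the CM defined by
$$A^{(r)}e_j=\mathbb E[p^{(r)}(x)\mid y=j].$$
We stack the CMs into $A\in\mathbb R^{RL\times L}$, stack the distributions into $p(x)$, and write $\bar A=R^{-1}\sum_rA^{(r)}$. The noise is *image-independent* if $p(x)=Ae_y$. The estimated CMs are denoted by $B^{(r)}$, with stack $B$ and mean $\bar B$.

A classifier $q$ maps images to probability vectors. The true classifier is written $e_y$. The CM of $q$ is the stochastic matrix $P$ with $Pe_j=\mathbb E[q(x)\mid y=j]$, and its error is
$$\operatorname{err}(q)=\mathbb E[1-q_y(x)].$$
Predicting the most probable class has error at most $2\operatorname{err}(q)$.

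Classifiers range over a convex set $\mathcal F$ that contains $Qe_y$ for every stochastic $Q$. Examples are the set of all classifiers and the ensembles of Sec. 2.5.

*Renaming* the true classes by a permutation matrix $\Pi$ replaces $(A,\pi,e_y)$ by $(A\Pi^\top,\Pi\pi,\Pi e_y)$. It leaves the observed data unchanged. At most one naming makes $\bar A$ dominant.

### 2.2 Joint Estimation and Removal of the Bias

We observe $N$ independent triples $(x_n,r_n,\tilde y_n)$, where $r_n$ is uniform and independent of $x_n$, and $\tilde y_n\sim p^{(r_n)}(x_n)$. For stochastic $B^{(r)}$ and $q\in\mathcal F$, the loss of [2] and its expectation are
$$F_N(B,q)=-\frac1N\sum_{n=1}^N\log\big[B^{(r_n)}q(x_n)\big]_{\tilde y_n}+\lambda\operatorname{tr}\bar B,\qquad F=\mathbb EF_N .$$

Except in Sec. 2.3, we assume that the least entry $a_{\min}$ of $A$ is positive. This can always be arranged by replacing each label, with probability $1/2$, by a uniform one. Doing so changes $A$ by a known invertible map, halves the gap, and gives $a_{\min}\ge1/(2L)$.

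The function $F(\cdot,e_y)$ depends on the noise only through $A$. It is strictly convex and infinite on the boundary, so it has a unique minimizer $A_\lambda$, which is positive. For one annotator, the first-order conditions are
$$\pi_jA_{ij}/B_{ij}-\lambda I_{ij}=\mu_j .$$
Multiplying by $B_{ij}$ and summing over $i$ gives $\mu_j=\pi_j-\lambda B_{jj}$. Hence
$$A^{(r)}=T(A^{(r)}_\lambda,\pi),\qquad T(B,\pi)_{ij}:=B_{ij}\Big(1+\frac{\lambda}{\pi_j}(I_{ij}-B_{jj})\Big). \tag{1}$$
The map $T$ raises diagonal entries and lowers the others, each by at most $\lambda/(4\pi_{\min})$. Therefore
$$\operatorname{gap}(\bar A)-\frac{\lambda}{2\pi_{\min}}\le\operatorname{gap}(\bar A_\lambda)\le\operatorname{gap}(\bar A). \tag{2}$$

### 2.3 Local Minima of the Trace under an Exact Fit

We begin with the setting of [2], where $B^{(r)}P=A^{(r)}$. For $j\ne k$ and $0\le t<1$, let $U_{jk}(t)=I+t(e_k-e_j)e_j^\top$. This matrix is stochastic, with inverse $I-\frac t{1-t}(e_k-e_j)e_j^\top$. For any square $W$ and stochastic $X$,
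$$\operatorname{tr}\big(WU_{jk}(t)^{-1}\big)=\operatorname{tr}W+\frac t{1-t}(W_{jj}-W_{jk}), \tag{3}$$
$$\operatorname{tr}W-\operatorname{tr}(WX)=\sum_{j\ne k}X_{kj}(W_{jj}-W_{jk}). \tag{4}$$
Identity (4) is the calculation behind the results of [2, 3].

**Lemma 1 (Single Annotator).** *Suppose that each row of $M\in\mathbb R^{L\times L}$ has a unique largest entry. Consider $\phi(X)=\operatorname{tr}(MX^{-1})$ on the invertible stochastic matrices. Then $P$ is a local minimizer if and only if $P$ is a permutation matrix and $MP^\top$ is dominant.*

*Proof.* Let $P$ be a permutation matrix with $W=MP^\top$ dominant. For stochastic $X$ near $I$,
$$\phi(XP)-\phi(P)=\operatorname{tr}W-\operatorname{tr}(WX)+O(\|X-I\|^2).$$
By (4), this is positive for $X\neq I$.

Conversely, let $P$ be a local minimizer, and put $W=MP^{-1}$ and $c=\operatorname{tr}W$. Comparing $P$ with $U_{jk}(t)P$ in (3) gives $W_{jj}\ge W_{jk}$. Each $M_{ij}$ is an average of the entries in row $i$ of $W$, so
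$$c\ge\sum_i\max_jM_{ij}. \tag{5}$$

Let $\mathcal S$ be the set of stochastic matrices whose support lies in that of $P$. It is a product of simplices with $P$ in its relative interior. On $\mathcal S$, define
$$\psi(X)=\operatorname{tr}(M\operatorname{adj}X)-c\det X .$$
For invertible $X$ we have $\psi(X)=(\phi(X)-c)\det X$. Thus $\psi$ has a local extremum at $P$, with value zero.

Parametrize $\mathcal S$ by eliminating one supported entry from each column. Since $\psi$ is affine in each column of $X$, it has degree at most one in each parameter, and is therefore harmonic. By the maximum principle, the polynomial $\psi$ vanishes on all of $\mathcal S$.

Because $\det P\ne0$, the set $\mathcal S$ contains a permutation matrix $\Pi$. Hence $\operatorname{tr}(M\Pi^\top)=c$. By (5), the diagonal of $M\Pi^\top$ consists of the row maxima, so $M\Pi^\top$ is dominant.

If $P\ne\Pi$, then $\mathcal S$ also contains $U_{jk}(1/2)\Pi$ for some $j\ne k$. By (3), $\phi>c$ at this matrix, which contradicts $\psi=0$. ∎

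**Theorem 1 (Multiple Annotators).** *Suppose that each row of $\bar A$ has a unique largest entry. Minimize $\operatorname{tr}\bar B$ subject to $BP=A$, where $P$ is stochastic and the $B^{(r)}$ are real matrices with unit column sums. The local minimizers are exactly the pairs $(A\Pi^\top,\Pi)$ in which $\Pi$ is a permutation matrix and $\bar A\Pi^\top$ is dominant. In particular, if $\bar A$ is dominant, then $(A,I)$ is the only local minimizer.*

*Proof.* Suppose that $v^\top P=0$ with $v\ne0$. Then $Hv\ne0$, because $\mathbf 1^\top P=\mathbf 1^\top$. Subtracting $t(Hv)v^\top$ from every $B^{(r)}$ preserves the constraints and lowers the trace by $t\|Hv\|^2$. So $P$ is invertible at any local minimizer. For invertible $P$ we have $B=AP^{-1}$, and Lemma 1 applies with $M=\bar A$. ∎

Imposing $B\ge0$ can create further local minimizers only where $B$ has a zero entry.

The argument also covers ambiguous images. Suppose that $p(x)=Af(x)$ for a class posterior $f$, that $A$ has rank $L$, and that $\mathbb E[ff^\top]$ is invertible. Suppose also that each class has an *anchor* $x_j$ with $f(x_j)=e_j$. We use the supremum norm on classifiers.

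**Corollary 1 (Ambiguous Images and Volume Criteria).** *Consider all pairs with $Bq(x)=p(x)$ for every $x$, where the $B^{(r)}$ are real with unit column sums. Every local minimizer of $\log\det(B^\top B)$, or of $-\log\det\mathbb E[qq^\top]$, equals $(A,f)$ up to renaming. The same holds for $\operatorname{tr}\bar B$ if each row of $\bar A$ has a unique largest entry.*

*Proof.* The stochastic matrix $P$ with columns $q(x_j)$ satisfies $BP=A$. So $P$ is invertible, $B$ has rank $L$, and $(B,q)=(AP^{-1},Pf)$. Conversely, every invertible stochastic $P$ gives an exact fit. The claim for the trace now follows from Lemma 1.

Both volume criteria equal $-2\log|\det P|$ plus a constant. The maximum principle argument, applied to $\psi(X)=\det X-\det P$, gives $|\det P|=|\det\Pi|=1$ at a local minimizer. By Hadamard's inequality, $P$ is a permutation matrix. ∎

### 2.4 Local Minima of the Training Loss

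We now fix $\lambda>0$. To cover sampling and optimization errors later, we use a quantitative notion of local minimality.

**Definition.** A pair $(B,q)$ is a *$(\rho,\eta)$-local minimizer* of $F$ if all entries of $B$ are at least $2\rho>0$ and
$$F\big(B',(1-\rho)q+\rho g\big)\ge F(B,q)-\eta$$
for every $g\in\mathcal F$ and every stack of CMs $B'$ with $\|B'-B\|_\infty\le\rho$. The definition for $F_N$ is the same.

An ordinary local minimizer with positive $B$ is a $(\rho,0)$-local minimizer for small $\rho$.

In this subsection and the next, fix
$$\kappa\ge\max\{L,\ R,\ \lambda,\ 1/\lambda,\ 1/\pi_{\min},\ 1/a_{\min},\ 1/\rho\}.$$
We write $a\lesssim b$, $b\gtrsim a$ or $a=O(b)$ when $|a|\le\kappa^cb$ for an absolute constant $c$.

**Lemma 2 (Localization).** *There is an absolute constant $c_1$ with the following property. Let the noise be image-independent, and let $(B,q)$ be a $(\rho,\eta)$-local minimizer of $F$ with $\eta\le\kappa^{-c_1}$. Then $\operatorname{gap}(\bar B)\gtrsim1$ and, after renaming the classes,*
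$$\operatorname{err}(q)+\|B-A_\lambda\|\lesssim\eta^{1/8}.$$

The idea is that stationarity in $B$ determines $P$ from the fitted distributions. So no move can change $P$ while preserving the fit and not raising the trace. We construct such a move unless $q$ is a renamed true classifier.

*Proof.* Put $M=BP$ and $\zeta(x)=q(x)-Pe_y$, so that $\mathbb E[\zeta\mid y]=0$. Call $D$ *admissible* if $P+D/\rho$ is stochastic, and set
$$q_D=(1-\rho)q+\rho(P+D/\rho)e_y=(P+D)e_y+(1-\rho)\zeta .$$
This is a competitor in the definition above, and its CM is $P+D$.

All predicted probabilities in the neighbourhood lie in $[\rho,1]$. On that range, the conditional cross-entropy has first and second derivatives $O(1)$ in the stacked prediction, and it is $\kappa^{-2}$-strongly convex. We take $c_1$ large enough to absorb the error terms below.

*Step 1: the fit is nearly constant on each class.* Strong convexity gives
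$$F(B,Pe_y)\le F(B,q)-\tfrac12\kappa^{-2}\,\mathbb E\|B\zeta\|^2 .$$
By convexity, moving to $q_0$ achieves at least a fraction $\rho$ of this decrease. Hence
$$\mathbb E\|B\zeta\|^2\lesssim\eta. \tag{6}$$

*Step 2: stationarity after a neutral move.* For $\delta\ge\sqrt\eta$, call $(B',D)$ *$\delta$-neutral* if $B'$ is a stack of CMs, $D$ is admissible, and
$$\|B'-B\|_\infty\le\rho/2,\qquad \mathbb E\|B'q_D-Me_y\|\le\delta,\qquad \operatorname{tr}\bar B'\le\operatorname{tr}\bar B+\delta .$$
Let $G^{(r)}$ have columns $\pi_jH(A^{(r)}e_j\oslash M^{(r)}e_j)$, where $\oslash$ is entrywise division. We claim that every $\delta$-neutral pair satisfies
$$\|G^{(r)}(P+D)^\top-\lambda H\|\lesssim\sqrt\delta\qquad\text{for all }r. \tag{7}$$

The left side is $O(1)$, so we may assume $\delta\le1$. Jensen's inequality and the bound on first derivatives give $F(B',q_D)\le F(B,q)+O(\delta)$.

Let $\nabla$ be the gradient of $F(\cdot,q_D)$ at $B'$, projected so that it preserves column sums. For a suitable absolute $c$, the step $-\kappa^{-c}\nabla$ stays within $\rho$ of $B$ and lowers the loss by at least $\frac12\kappa^{-c}\|\nabla\|^2$. Local minimality therefore gives $\|\nabla\|^2\lesssim\delta+\eta\lesssim\delta$. Block $r$ of $R\nabla$ is
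$$\lambda H-H\,\mathbb E\big[(A^{(r)}e_y\oslash B'^{(r)}q_D)\,q_D^\top\big].$$
Replacing the denominator by $M^{(r)}e_y$ changes this by $O(\delta)$, which proves (7).

By (6), the pair $(B,0)$ is $O(\sqrt\eta)$-neutral. Thus
$$\|G^{(r)}P^\top-\lambda H\|\lesssim\eta^{1/4}. \tag{8}$$
Write $G=G^{(1)}$. Combining (7) and (8), every $\delta$-neutral pair satisfies
$$\|GD^\top\|\lesssim\sqrt\delta. \tag{9}$$

*Step 3: $P$ is well conditioned.* For any $v$, (8) gives $\|Hv\|\lesssim\|P^\top v\|+\eta^{1/4}\|v\|$. Since $P^\top$ fixes multiples of $\mathbf 1$, we have $v=Hv+P^\top v-P^\top Hv$. It follows that
$$\|v\|\lesssim\|P^\top v\|+\eta^{1/4}\|v\| .$$
Absorbing the last term shows that $P$ is invertible and $\|P^{-1}\|\lesssim1$.

Let $v_j=P^{-\top}e_j$. Both $0$ and $1$ are averages of the entries of $v_j$, so $\|Hv_j\|\ge1/\sqrt2$. By (8), $\|Ge_j\|=\|GP^\top v_j\|\ge\lambda/2$. Now (9) gives
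$$(B',ue_j^\top)\text{ is $\delta$-neutral}\quad\Longrightarrow\quad\|u\|\lesssim\sqrt\delta. \tag{10}$$

*Step 4: $q$ is nearly constant on each class.* Fix $x_0$ in class $j$ and take $D=\rho\,\zeta(x_0)e_j^\top$. It is admissible, because column $j$ of $P+D/\rho$ is $q(x_0)$. By (6), the pair $(B,D)$ is $O(\|B\zeta(x_0)\|+\sqrt\eta)$-neutral. So (10) gives
$$\|\zeta(x_0)\|^2\lesssim\|B\zeta(x_0)\|+\sqrt\eta .$$
Averaging over $x_0$ and using (6) again, we obtain
$$\mathbb E\|\zeta\|\lesssim\eta^{1/4}. \tag{11}$$

*Step 5: $P$ is nearly a permutation.* Fix $j$ and $k\ne l$. Put $u=e_k-e_l$ and $|t|=\kappa^{-c}\min(P_{kj},P_{lj})$, and define
$$D=tue_j^\top,\qquad \sigma=\frac t{1+tv_j^\top u},\qquad B'=B-\sigma Buv_j^\top .$$
For a large enough absolute $c$ and either sign of $t$, the matrix $D$ is admissible, the denominator is at least $1/2$, and $\|B'-B\|_\infty\le\rho/2$. Column sums are preserved because $\mathbf 1^\top u=0$.

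Direct multiplication gives $B'(P+D)=M$, so $B'q_D-Me_y=(1-\rho)B'\zeta$. The trace changes by $-\sigma v_j^\top\bar Bu$, which is nonpositive for one sign of $t$. For that sign, (11) shows that the pair is $O(\eta^{1/4})$-neutral. By (10),
$$\min(P_{kj},P_{lj})\lesssim\eta^{1/8}.$$

Every column of $P$ is therefore within $O(\eta^{1/8})$ of a basis vector. These basis vectors are distinct, since $\|P^{-1}\|\lesssim1$. After renaming, $\|P-I\|\lesssim\eta^{1/8}$, and the same bound holds for $\operatorname{err}(q)$ and $\|B-M\|$.

The projected gradient of $F(\cdot,e_y)$ at $M$ has blocks $(\lambda H-G^{(r)})/R$. These are $O(\eta^{1/8})$ by (8). The function is $\kappa^{-3}$-strongly convex, so $\|M-A_\lambda\|\lesssim\eta^{1/8}$.

*Step 6: $\bar B$ is dominant.* Fix $j\ne k$ and $t=\rho/4$. Take
$$B'=BU_{jk}(t)^{-1},\qquad D=t(e_k-e_j)e_j^\top P .$$
Then $P+D/\rho=U_{jk}(1/4)P$ is stochastic, $\|B'-B\|_\infty\le\rho/2$, and $B'(P+D)=M$. By (3) and (11), the pair is $\delta$-neutral with
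$$\delta=\max(\bar B_{jj}-\bar B_{jk},0)+O(\eta^{1/4}).$$
On the other hand, (8) gives $\|GD^\top\|=\sqrt2\,t\,\|GP^\top e_j\|\ge t\lambda/2$. So (9) forces $\delta\gtrsim1$, and hence $\bar B_{jj}-\bar B_{jk}\gtrsim1$. ∎

**Theorem 2 (Any Regularization Weight).** *Let the noise be image-independent and let $\lambda>0$. A pair $(B,q)$ with positive $B$ is a local minimizer of $F$ if and only if, for some naming of the classes,*
$$q=e_y\ \text{almost surely},\qquad B=A_\lambda,\qquad \bar A_\lambda\text{ is dominant}.$$
*There is at most one such pair. In its naming, $\bar A$ is dominant and*
$$A^{(r)}=T\big(B^{(r)},\mathbb E\,q(x)\big)\qquad\text{for every }r .$$
*The pair exists whenever $\lambda<2\pi_{\min}\operatorname{gap}(\bar A)$. When it exists, it is also the unique global minimizer among pairs with dominant $\bar B$.*

*Proof.* Necessity is Lemma 2 with $\eta=0$. For sufficiency, let $(B,q)$ be any pair with $\bar B$ dominant. Jensen's inequality and (4) give
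$$F(B,q)\ge F(BP,e_y)+\lambda\sum_{j\ne k}P_{kj}(\bar B_{jj}-\bar B_{jk})\ge F(A_\lambda,e_y).$$
Equality throughout requires $P=I$ and $B=A_\lambda$. Dominance is an open condition, so this proves both local and restricted global minimality. The remaining claims follow from (1), (2), and the uniqueness of a dominant naming. ∎

Thus a positive local minimizer certifies the dominance assumption of [2], up to the names of the classes. If no naming makes $\bar A$ dominant, no positive local minimizer exists for any $\lambda$. If $\bar A$ is dominant as given, no renaming occurs. For ten equally likely classes and the weight $\lambda=0.01$ used in [2], a gap above $0.05$ ensures existence.

### 2.5 Finite Samples and Image-Dependent Noise

We now drop image independence. Let $\mathcal H$ be a countable class of hard classifiers that contains $\varphi\circ y$ for every map $\varphi$ from $\{1,\dots,L\}$ to itself. Suppose that the sets $\{x:h(x)=k\}$, for $h\in\mathcal H$ and $k\le L$, have VC dimension at most $d$. Take $\mathcal F=\operatorname{conv}\{e_h:h\in\mathcal H\}$, the class of finite ensembles.

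The corrected estimate associated with $(B,q)$ is
$$\hat A^{(r)}=T(B^{(r)},\hat\pi^{(r)}),\qquad \hat\pi^{(r)}=\frac RN\sum_{n:\,r_n=r}q(x_n).$$
We compare it with the empirical CMs $A_N$ that could be computed if the true labels were known:
$$w^{(r)}_{ij}=\frac RN\#\{n:r_n=r,\ \tilde y_n=i,\ y(x_n)=j\},\qquad \nu^{(r)}_j=\sum_iw^{(r)}_{ij},\qquad (A^{(r)}_N)_{ij}=\frac{w^{(r)}_{ij}}{\nu^{(r)}_j}.$$

**Theorem 3 (One Label per Image).** *There is an absolute constant $c_0$ with the following property. For $\beta\in(0,1)$ and $\eta\ge0$, put*
$$\omega=\Pr\big(\|p(x)-Ae_y\|_\infty>\kappa^{-c_0}\big),\qquad \Delta=\frac{d\log N+\log(2/\beta)}N,\qquad s=\omega+\eta+\Delta .$$
*If $s\le\kappa^{-c_0}$, then the following hold with probability at least $1-\beta$.*

*(a) For every $(\rho,\eta)$-local minimizer $(B,q)$ of $F_N$, after renaming the classes, $\bar A$ is dominant and*
$$\operatorname{err}(q)\lesssim s,\qquad \|\hat A-A_N\|\lesssim s+\sqrt\eta,\qquad \|A_N-A\|\lesssim\sqrt{\log(2/\beta)/N}.$$

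*(b) If $\operatorname{gap}(\bar A_\lambda)\ge1/\kappa$, then $F_N$ has a $(\rho',0)$-local minimizer with $\rho'\gtrsim1$ that satisfies these bounds.*

*Part (a) also holds for the population loss $F$, with $\Delta=0$, $\hat\pi^{(r)}=\mathbb Eq$ and $A_N=A$.*

*Proof.* No implicit constant below depends on $c_0$, which is chosen last.

*Step 1: concentration.* For indices $(k,j,r,i)$, let $\theta(q)$ and $\theta_N(q)$ be the population and sample means of
$$q_k(x_n)\,\mathbb 1[y(x_n)=j,\ r_n=r,\ \tilde y_n=i].$$
With probability at least $1-\beta$, the following hold for all indices, all $q\in\mathcal F$, and all $B$ with entries at least $\rho$:
$$\|w-\mathbb Ew\|\lesssim\sqrt{\log(2/\beta)/N}, \tag{12}$$
$$|\theta_N(q)-\theta(q)|\lesssim\sqrt{\theta(q)\Delta}+\Delta, \tag{13}$$
$$|F_N(B,q)-F(B,q)|\lesssim\sqrt\Delta. \tag{14}$$

Bound (12) is Hoeffding's inequality. Since $\mathbb Ew^{(r)}_{ij}=\pi_jA^{(r)}_{ij}$, it gives $\nu_j^{(r)}\ge\pi_j/2$ and the stated bound on $A_N-A$.

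For (13), we use the relative deviation inequality [16, Sec. 5]. Over a class of sets of VC dimension $d$, with probability at least $1-\beta$, each empirical frequency differs from its probability $\theta$ by at most an absolute multiple of $\sqrt{\theta\Delta}+\Delta$. A union bound over the indices gives (13) for $q=e_h$. Concavity of the square root extends it to convex combinations.

For (14), split the cross-entropy according to the $RL$ values of $(r_n,\tilde y_n)$. Each part is a $(1/\rho)$-Lipschitz function of $b^\top q(x_n)$ with $b\in[\rho,1]^L$. Each coordinate of $q$ lies in the convex hull of a VC class, so its Rademacher average is $O(\sqrt{d\log N/N})$. Symmetrization, contraction and the bounded differences inequality [16, Sec. 3] give (14).

*Step 2: a linear bound near $A_\lambda$.* Suppose that $\gamma:=\operatorname{gap}(\bar A_\lambda)\gtrsim1$. Since $-\log z\ge1-z$,
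$$F_N(B,q)-F_N(B,e_y)\ge\frac1N\sum_n\sum_{k\ne y(x_n)}q_k(x_n)\left(1-\frac{B^{(r_n)}_{\tilde y_n,k}}{B^{(r_n)}_{\tilde y_n,y(x_n)}}\right). \tag{15}$$
Given $x_n=x$, the last factor has conditional mean
$$\xi_k(x,B)=\frac1R\sum_{r,i}p^{(r)}_i(x)\Big(1-B^{(r)}_{ik}/B^{(r)}_{iy}\Big).$$
When $p(x)=Ae_y$ and $B=A_\lambda$, formula (1) gives
$$\xi_k=\frac\lambda{\pi_y}(\bar B_{yy}-\bar B_{yk})\ge\lambda\gamma .$$

Formula (1) also shows that the entries of $A_\lambda$ are at least $\kappa^{-4}$. Near $A_\lambda$, the function $\xi_k$ is therefore $O(1)$ and is $O(1)$-Lipschitz in $(p(x),B)$. For a suitable $\tau\gtrsim1$ with $\tau\le\kappa^{-4}/2$, let $\mathcal N$ be the set of stacks of CMs with $\|B-A_\lambda\|_\infty\le\tau$. For large $c_0$, we then have $\xi_k(x,B)\ge\lambda\gamma/2$ throughout $\mathcal N$, except on a set of images of probability $\omega$.

The expectation of the right side of (15) is thus at least $\frac12\lambda\gamma\operatorname{err}(q)-O(\omega)$. That side is a linear combination, with coefficients $O(1)$, of the $\theta_N(q)$ with $k\ne j$. For these indices $\theta(q)\le\operatorname{err}(q)$. By (13) and the arithmetic-geometric mean inequality,
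$$F_N(B,q)-F_N(B,e_y)\ge\frac{\lambda\gamma}4\operatorname{err}(q)-O(\omega+\Delta)\qquad(B\in\mathcal N,\ q\in\mathcal F). \tag{16}$$

*Step 3: the classifier.* Let $F^\circ$ be the population loss for image-independent noise with the same $A$. On the neighbourhood in the definition, $|F-F^\circ|\lesssim\kappa^{-c_0}+\omega$. By (14), the pair in (a) is a $(\rho,\eta')$-local minimizer of $F^\circ$ with $\eta'\lesssim\kappa^{-c_0/2}$.

For large $c_0$, Lemma 2 applies. After renaming, it gives $\operatorname{gap}(\bar A_\lambda)\gtrsim1$ and $B\in\mathcal N$. By (2), $\bar A$ is dominant.

Taking $B'=B$ and $g=e_y$ in the definition, convexity yields
$$F_N(B,q)-F_N(B,e_y)\le\eta/\rho .$$
Now (16) gives $\operatorname{err}(q)\lesssim s$. By (13), the sample mean of $\|q-e_y\|$ is also $O(s)$.

*Step 4: the confusion matrices.* A gradient step, as in Lemma 2, shows that the projected gradient of $F_N(\cdot,q)$ at $B$ is $O(\sqrt\eta)$. Replacing $q$ by $e_y$ changes it by $O(s)$. Hence, for some numbers $\mu_j^{(r)}$,
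$$w^{(r)}_{ij}/B^{(r)}_{ij}-\lambda I_{ij}=\mu^{(r)}_j+O(s+\sqrt\eta).$$
The calculation leading to (1) gives $A^{(r)}_N=T(B^{(r)},\nu^{(r)})+O(s+\sqrt\eta)$. Since $\|\hat\pi^{(r)}-\nu^{(r)}\|\lesssim s$, part (a) follows. The population case is the same argument with no sampling error.

*Step 5: existence.* Under the hypothesis of (b), minimize $F_N$ over $\mathcal N\times\mathcal F$. The minimum is attained, because the values of $q$ on the sample range over a polytope.

At a minimizer $(B,q)$, the left side of (16) is nonpositive. So $\operatorname{err}(q)$ and, by (13), its sample version are $O(\omega+\Delta)$. Consequently,
$$F_N(B,e_y)\le F_N(B,q)+O(\omega+\Delta)\le F_N(A_\lambda,e_y)+O(\omega+\Delta).$$
By (12) and the strong convexity of $F(\cdot,e_y)$, we get $\|B-A_\lambda\|^2\lesssim\sqrt s$. For large $c_0$, this gives $\|B-A_\lambda\|_\infty\le\tau/2$. Thus $(B,q)$ is a $(\tau/2,0)$-local minimizer, and Step 4 applies to it. ∎

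Suppose that $\omega=\eta=0$ and that $\kappa$ and $d$ are fixed. Taking $\beta=1/N$ gives $\hat A-A_N=O(\log N/N)$ with probability tending to one. So $\sqrt N(\hat A-A)$ has the same normal limit as the estimator that sees every true label.

The theorem also gives a stopping rule. Consider a search that accepts any move in the neighbourhood that lowers $F_N$ by more than $\eta>0$. Since $F_N\ge0$, it makes at most $F_N(\text{start})/\eta$ moves. It either produces an entry of $B$ below $2\rho$, which is observable, or stops at a pair covered by (a).

## 3. Examples

The following examples show why the results take the form they do. All have $R=1$. We write $C$ for the cyclic shift matrix and $J=\mathbf 1\mathbf 1^\top$.

**Positivity cannot be dropped.** With image-independent noise, the pair $B=C$, $q=C^\top Ae_y$ fits the labels exactly and has trace zero. It is a global minimizer of $F$ for every $\lambda$. For positive $A$, its classifier is not the true one under any naming.

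**An exact fit is biased by image-dependent noise.** Let $L=2$. Within class $j$, let the probability of label $1$ be $A_{1j}\pm\epsilon$, with both signs equally likely. In any exact fit with a single CM, some entry in the first row of $B$ is at least $\max_jA_{1j}+\epsilon$. Every criterion that selects among these fits therefore has error at least $\epsilon$. In contrast, the population error in Theorem 3 is zero once $\epsilon\le\kappa^{-c_0}$ and $\eta=0$.

**Sufficient scattering cannot replace anchors in Corollary 1.** Let $L=3$ and
$$A=\frac{I+J}4,\qquad B_\epsilon=\frac J3+\frac{1-\epsilon}4(I-C^2),\qquad P_0=\frac{2I+C^2}3 .$$
Then $B_0P_0=A$. Let $f(x)$ range over all probability vectors $f$ with $B_\epsilon^{-1}Af\ge0$, and set $q=B_\epsilon^{-1}Af$.

The vector $P_0f$ is positive unless $f$ is a vertex of the simplex. For small $\epsilon>0$, the posteriors therefore fill the simplex apart from arbitrarily small corners. In particular, they are sufficiently scattered in the sense of [4, 5].

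Exact fits near $(B_\epsilon,q)$ have the form $(B_\epsilon(I+Z)^{-1},(I+Z)q)$ with $\mathbf 1^\top Z=0$. To first order, the trace changes by
$$-\operatorname{tr}(B_\epsilon Z)=\tfrac34(1-\epsilon)\sum_ke_k^\top Zz^k,\qquad z^k=P_0C^2e_k .$$
The vector $A^{-1}B_\epsilon z^k=(1-\epsilon)C^2e_k+\epsilon\mathbf 1/3$ is positive. So the outputs $q(x)$ cover a segment around $z^k$ in the side of the simplex where coordinate $k$ vanishes. Feasibility requires $e_k^\top Zz\ge0$ on that segment, which gives
$$e_k^\top Zz^k\ge c_\epsilon\sum_{l\ne k}|Z_{kl}|$$
for some $c_\epsilon>0$. The off-diagonal entries of $Z$ determine its diagonal. Hence $(B_\epsilon,q)$ is a strict local minimizer. It is wrong, although $B_\epsilon$ is positive and dominant.

For the volume criteria, use the familiar reflected triangle: $B_\epsilon=J/3-(1-\epsilon)H/2$, $P_0=(J-I)/2$ and $z^k=P_0e_k$. The first-order change of $\log|\det B|$ is $-\operatorname{tr}Z=2\sum_ke_k^\top Zz^k$, and the same argument applies.

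**The identity need not be connected to the truth.** The $4\times4$ circulant $A$ with first column $(0.35,0.3,0.05,0.3)$ is dominant and has eigenvalues $1,0.3,0.3,-0.2$. Along a continuous path of exact fits, $\det P$ cannot change sign. So no such path joins $(B,P)=(I,A)$ to $(A,I)$. Under an exact fit, continuous descent from the identity initialization of [2] cannot reach the truth.

## 4. Discussion and Conclusion

We have shown that recovery by trace regularization does not require a global minimum, an exact fit, or a dominance constraint on the estimate. A local minimizer with positive CMs gives the true classifier, and the bias of its CMs can be removed in closed form. Such a minimizer exists for small $\lambda$ exactly when some naming of the classes makes the true mean CM dominant.

The results have limits. Theorems 2 and 3 keep the assumption of one true label per image, and ambiguous images are treated only under an exact fit with anchors. Local minimality refers to a convex class of classifiers, so it is not implied by local minimality in the weights of a fixed network. We do not prove that an optimizer stays away from the boundary. Finally, the tolerance for image dependence is inverse polynomial in the problem parameters, with an exponent that we have not optimized.
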